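# Deterministic Synthesis against All Graph-Preserving, Time-Varying Perturbations Is Decidable for Hierarchical Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic multi-agent systems with imperfect information are usually verified under a bound on the agents' memory, since probability thresholds are undecidable without one. We show that a strong robustness requirement can replace this bound. In our model only the transition graph is known. An environment, which also controls the agents outside the coalition, chooses the probabilities anew at every step and gives each possible successor probability at least η. We ask whether, for every η > 0, the coalition has deterministic finite-memory strategies, of any size, that meet an ω-regular objective with probability at least d, where 0 < d < 1. We prove that this is decidable whenever the agents' observations are totally ordered by refinement, and that the answer does not depend on d. For reachability and safety, the result also covers perfect recall. The problem becomes undecidable if the order is not total, or if strategies may randomize.

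## 1 Introduction

Distributed controllers act on partial information, in environments whose random behavior is poorly known. Two separate obstacles make their synthesis undecidable. Agents with incomparable information can be forced to simulate a Turing machine [7, 14, 15]. Exact probabilities make thresholds undecidable even for a single blind agent [13]. Hierarchical information removes the first obstacle [12, 15], but not the second.

Berthon, Katoen, Mittelmann and Murano [1] avoid both by bounding the memory of strategies. They study Probabilistic Alternating-time Temporal Logic (PATL) under perturbed transition probabilities and give upper bounds on the cost of robustness. They close by asking how much perturbation a strategy tolerates, and how to find the most robust one.

This paper treats the top of that scale, with no memory bound. We ask whether a coalition can withstand perturbations of any size that preserve the transition graph and vary over time. This requirement removes the second obstacle. For deterministic strategies, the information patterns that admit an algorithm are then exactly the hierarchical ones.

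| Perturbations | Coalition | Strategies | Result |
|---|---|---|---|
| All graph-preserving, time-varying | hierarchical | deterministic, any finite memory | ω-regular thresholds in (0,1) decidable (Thm. 2) |
| Same | two incomparable agents | same | undecidable (Thm. 3) |
| Same | one blind agent | randomized | undecidable (Thm. 3) |
| Size ε > 0, may add transitions | arbitrary | randomized, perfect recall | until values and robustness level approximable (Thm. 1) |

*Table 1: Overview. In the first three rows, the environment is the only adversary.*

**Contribution.** The main result is Theorem 2. For a hierarchical coalition, the optimal guarantee either equals 1 for every η or is O(η), and we can decide which. The difficulty is that a poorly informed agent faces unboundedly many private histories of its teammates, each with its own trade-off between hidden states. We merge these histories into boundedly many modes, with a total loss that is independent of the horizon. For reachability, bounded private memory and a common clock therefore suffice. We also give a short answer to the robustness-level question for until objectives under the ε-perturbations of [1].

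## 2 Related work

**Verification of stochastic MAS.** The results of [1] take the memory bound as input and fix one valuation for the whole play. Our environment resembles the at-every-step semantics of interval models, the adaptively biased sources of Santha and Vazirani [16], and the ε-environments of Schewe [17].

**Distributed synthesis.** Decidability under hierarchical information goes back to [12, 14, 15]; see [3] for extensions. These results concern winning on every play. Merging histories along homomorphisms of knowledge structures is an idea from [2]. We additionally order the histories by value, which makes the merges comparable. The perfectly informed helper in Lemma 2 follows an idea of Chatterjee, Doyen, Nain and Vardi [5].

**Probabilistic automata.** The value 1 problem is undecidable [11]. It remains so if one asks for value 1 under every fixed choice of the nonzero probabilities [9]. We use the Markov monoid of Fijalkow, Gimbert, Kelmendi and Oualhadj [10], whose stabilization operation comes from the work of Leung and Simon on distance automata. With exact probabilities, this monoid is complete for leaktight automata [10] and captures polynomial sequences of words [8]. Our cost bound is similar in spirit to the affine domination theorem of Colcombet and Daviaud [6]. These works concern a single blind controller.

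## 3 Preliminaries

**Systems.** A *system* for agents 1, …, k consists of:

- a set Q of n states, with an initial state q₀;
- a finite action set Actᵢ and an observation function oᵢ : Q → Oᵢ for each agent;
- a nonempty set Succ(q,a) ⊆ Q for each state q and joint action a.

The system is *hierarchical* if oᵢ(q) = oᵢ(q′) implies oᵢ₊₁(q) = oᵢ₊₁(q′). Thus agent 1 is the best informed. A *history* is a finite path from q₀, and its length is its number of transitions. We write h ∼ᵢ h′ if the two histories give the same sequence of oᵢ-observations.

**Objectives.** States carry integer priorities. A play wins if the least priority seen infinitely often is even. Every ω-regular objective takes this form after a product with a deterministic parity automaton that the agents do not observe. For reachability and until objectives, we make target and failure states absorbing.

**Example 1 (Tank).** A tank holds dirty or clean water, and one of two filters is active in each round. A technician sees only the active filter, and an operator sees nothing. If the technician chooses the matching setting and the operator waits, dirty water may become clean. Clean water stays clean. The objective is that the operator releases the water while it is clean.

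**Relations.** For a relation M, write xM for the set of successors of x. Products are read from left to right. A relation is *total* if every source has a successor, and *onto* if every target has a predecessor.

Let e be a total relation on a finite set with ee = e. An element y is *recurrent* if y ∈ y′e for every y′ ∈ ye. The set ye is then its *class*. The classes partition the recurrent elements, and every row of e contains a class. The *stabilization* e♯ consists of the pairs of e whose second component is recurrent. Its rows are nonempty unions of classes.

## 4 Strategies

Unless stated otherwise, strategies are deterministic. A *perfect-recall* strategy of agent i maps its observation sequences to actions. It has *finite memory* if it is given by a finite set of modes, an initial mode, a table actᵢ(m) of actions, and a table updᵢ(m,o) that updates the mode on each new observation. A *profile* has one strategy per agent.

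**Fact 1** ([12, 15]; see [3]). *Given a hierarchical system and an ω-regular condition on states and joint actions, it is decidable whether some perfect-recall profile satisfies the condition on all plays. If one does, then a finite-memory profile does.*

Define

$$s_0=1,\qquad s_{i+1}=s_i^2\,(n s_i^k)^{s_i},\qquad b=s_{k+1}.$$

For fixed k, the number b is k-fold exponential in n. A *clocked profile* gives each agent the modes [b] = {1, …, b}, and lets the tables depend on the time.

Put Z = Q × [b]ᵏ, z = |Z| and y₀ = (q₀,1,…,1). A *letter* is a choice of tables for all agents, so a word describes a clocked profile up to a horizon. A letter relates (q,m₁,…,mₖ) to the elements

$$\big(x,\ \mathrm{upd}_1(m_1,o_1(x)),\dots,\mathrm{upd}_k(m_k,o_k(x))\big),\qquad x\in\mathrm{Succ}\big(q,(\mathrm{act}_i(m_i))_i\big).$$

Let 𝓜 be the least set of relations on Z that contains the identity and the letters, and is closed under product and under stabilization of idempotents. Its elements are total.

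**Definition 1.** A set Y ⊆ Z is *winning* if both of the following hold:

- Elements of Y that agree on mᵢ also agree on mᵢ₊₁.
- Some finite-memory profile, in which agent i's initial mode depends only on mᵢ, wins almost surely from every element of Y when successors are drawn uniformly.

## 5 Robustness

Throughout, 0 < η ≤ 1/(2n). An *η-environment* chooses, after every history and joint action a, a distribution on Succ(q,a), where q is the current state. Each successor must receive probability at least η. Agents outside the coalition are modeled by including their choices in Succ. They can therefore make an outcome unlikely, but cannot exclude it.

Let

$$V(\eta)=\sup_{\sigma}\ \inf_{\tau}\ \Pr{}^{\sigma,\tau}(\text{win}),$$

where σ ranges over finite-memory profiles of all sizes and τ over η-environments.

**Definition 2.** Given a system, an objective and d ∈ (0,1), the *robust synthesis problem* asks whether, for every η, some finite-memory profile wins with probability at least d against every η-environment.

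**Example 2 (Tank, cont.).** Starting from dirty water, no profile wins almost surely, since the water may still be dirty whenever it is released. Waiting m rounds with the matching settings fails with probability at most (1−η)ᵐ. Hence V(η) = 1 for all η.

**Remark 1.** Suppose the product of the system with a finite-memory profile has p vertices. Under any η-environment, the play is outside the bottom strongly connected components (BSCCs) at time N with probability at most $(1-\eta^p)^{\lfloor N/p\rfloor}$. Almost surely, it visits every vertex of the BSCC it enters infinitely often. So a profile that wins almost surely under uniform probabilities does so under every η-environment.

For the path formulas of PATL, finite memory is no restriction.

**Proposition 1.** *For reachability, allowing perfect-recall profiles does not change V(η). For safety in a hierarchical system, it does not change the answer to robust synthesis.*

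## 6 Robust Model Checking without Memory Bounds

Proofs omitted from this section are in the appendix.

We begin with the ε-perturbations of [1], which may create transitions. This case is easier, because the new transitions act as a discount. For this result only, the system has rational nominal probabilities, arbitrary observations, and opponents who see the whole history. The coalition's agents have perfect recall and randomize independently. The objective is to reach T before B, where T ∩ B = ∅ and q₀ ∉ T.

Let R(ε) be the supremum of the probabilities that one profile guarantees against all opponents and all fixed transition functions within ε of the nominal one in every entry.

**Theorem 1.** *In this setting, R(ε) can be approximated to any precision for every rational ε ∈ (0,1]. So can the optimal robustness level sup{ε ∈ (0,1] : R(ε) ≥ d}, for every rational d ∈ (0,1), where sup ∅ = 0.*

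We return to graph-preserving perturbations, where there is no discount. Two lemmas show that elements of 𝓜 serve as certificates.

**Lemma 1.** *For every e ∈ 𝓜 and every η, there is γ > 0 with the following property. For every δ > 0, some word, started in any y ∈ Z under any η-environment, ends outside ye with probability at most δ, and ends in each element of ye with probability at least γ.*

**Lemma 2.** *In a hierarchical system, it is decidable whether a set Y ⊆ Z is winning.*

The main step is the converse. Let F be a set of histories of equal length. An *encoding* of F is an injection ι : F → Z whose first component is the last state, and which gives two histories the same mᵢ exactly when they are ∼ᵢ-equivalent.

**Lemma 3 (Compression).** *For hierarchical systems there is a constant K, computable from n and k, with the following property. Let σ be a profile, N a horizon, and 0 < κ ≤ 1/(2K+1). Let v assign values in [0,1] to the histories of length at most N that are consistent with σ. Suppose that each such history h of length less than N satisfies*

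$$v(h)-\min_x v(hx)\ \le\ \kappa\,\big(\max_x v(hx)-v(h)\big),\tag{1}$$

*where hx ranges over the extensions of h under σ. Then there are e ∈ 𝓜 and a set F of such histories of length N, with an encoding ι, such that y₀e = ι(F) and v ≥ v(q₀) − 2Kκ on F.*

*Proof sketch.* We follow a bounded set of representative histories. By (1), the loss in one step is at most κ times the largest gain available in that step. It is therefore enough to bound the sum of these gains.

To retain a gain, we place a threshold below it and merge histories in the direction that favors values above the threshold. If the threshold is crossed many times, stabilization removes the histories below it. Between crossings, the threshold separates the representatives into more groups, which permits an induction of bounded depth. The full proof is in Appendix A.5.

**Theorem 2.** *Consider a hierarchical system with a parity objective and deterministic finite-memory strategies. Put C = 2n(2K+1). The following are equivalent:*

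1. *V(η) = 1 for every η.*
2. *V(η) > Cη for some η.*
3. *The set y₀e is winning for some e ∈ 𝓜.*

*Hence robust synthesis is decidable, and its answer does not depend on d ∈ (0,1).*

*For reachability of T, condition 3 can be replaced by y₀e ⊆ T × [b]ᵏ. For fixed k, this is decidable in (k+1)-fold exponential time. When it holds, clocked profiles guarantee probabilities arbitrarily close to 1.*

*Proof.* Condition 1 implies condition 2 by taking η < 1/C.

Assume condition 2, and let σ guarantee more than Cη. Call a history *settled* if it leads to a BSCC of the product with σ whose least priority is even. Let v(h) be the least probability, over η-environments, that the extension of h to length N is settled. By Remark 1, v(q₀) > Cη for large N.

The environment can put probability at least 1 − nη on the worst successor. Thus

$$v(h)-\min_x v(hx)\le n\eta\,\big(\max_x v(hx)-\min_x v(hx)\big).$$

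Since nη ≤ 1/2, this gives (1) with κ = 2nη. Moreover, κ(2K+1) = Cη < 1.

Lemma 3 gives e and F with v > 0 on F, so every history in F is settled. The set ι(F) satisfies the first requirement of Definition 1 because ∼ᵢ refines ∼ᵢ₊₁. For the second, let agent i resume σᵢ in the mode reached after the ∼ᵢ-class numbered mᵢ. This proves condition 3. For reachability, settled histories end in T, which gives the stronger form.

Assume condition 3. The agents play the word given by Lemma 1, and then switch to the profile witnessing that y₀e is winning. This uses finite memory and, by Remark 1, wins with probability at least 1 − δ. So condition 1 holds. For reachability, the word alone suffices.

Finally, 𝓜 has at most $2^{z^2}$ elements. It is computed by saturation, in time exponential in a polynomial in z and the input size. Lemma 2 then decides condition 3. ∎

To interpret nested formulas, let ⟨⟨A⟩⟩^{⋈d}ψ hold at a state if, for every η, some deterministic finite-memory profile of A ensures Pr(ψ) ⋈ d against every η-environment. The other agents are absorbed into the environment. Unlike in [1], each operator has its own environment.

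**Corollary 1.** *Under this semantics, model checking PATL\* is decidable for formulas whose thresholds lie in (0,1) and whose coalitions are each hierarchical.*

*Proof.* Evaluate state subformulas bottom-up. Apply Theorem 2 to ψ if ⋈ is ≥ or >, and to ¬ψ otherwise. Treat the empty coalition as one agent with one action. ∎

Neither hierarchy nor determinism can be dropped.

**Theorem 3.**

1. *Fix a preorder on the agents, and consider the systems in which oᵢ refines oⱼ whenever i is above j. Robust synthesis is decidable on this class if and only if the preorder is total. Undecidability holds already for reachability.*
2. *With randomized strategies, robust synthesis is undecidable for one blind agent, reachability and d = 1/2.*

## 7 Discussion on Application

Layered architectures, in which local controllers see everything their supervisors see, are hierarchical. Theorem 2 applies to them when the possible faults are known, but fault rates are unknown and may drift. A positive answer yields controllers for any lower bound η and any confidence below 1. A negative answer shows that no amount of finite memory guarantees more than Cη with deterministic strategies.

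The theorem does not compute the value under a given small graph-preserving perturbation of a nominal model. It also does not cover opponents who can exclude a transition with certainty.

## 8 Conclusion

For deterministic strategies, robustness against all graph-preserving, time-varying perturbations makes probability thresholds decidable for exactly the hierarchical information patterns. No memory bound is needed. We leave open the exact complexity for a fixed number of agents, and the case of parity objectives with infinite memory.

## A Appendix

### A.1 Proof of Proposition 1

Fix a perfect-recall profile. The η-environments form a compact space in the product topology. The probability $f_N(\tau)$ of reaching T within N steps is continuous in τ and nondecreasing in N.

Put $\alpha=\lim_N\min_\tau f_N(\tau)$. The sets $\{\tau:f_N(\tau)\le\alpha\}$ are nonempty, compact and nested. So one environment keeps the probability of ever reaching T at most α. Truncations of the profile have finite memory, and their guarantees approach α.

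For safety, if some profile is safe on all plays, Fact 1 gives one with finite memory. Otherwise, König's lemma gives a bound H such that every profile has an unsafe history of length at most H. The environment can follow this history with probability at least $(1-n\eta)^H$. No profile then guarantees more than Hnη. ∎

### A.2 Proof of Theorem 1

A *trap* is a set X, disjoint from T, with the following property. In each state of X∖B, the opponents have an action such that, for every action of the coalition, some permitted distribution is supported in X. The largest trap X is computable as a greatest fixed point, and it contains B.

Suppose X is empty, and let the coalition play uniformly. For any permitted transition function, the opponents face a finite MDP. An end component avoiding T would be a nonempty trap, so R(ε) = 1.

Suppose X is nonempty. The adversary can make every visit to X losing, by choosing the rows and actions that witness the trap. We may therefore replace the objective by reaching T before X.

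We may also assume that every row gives X probability at least ε. To see this, let p be a nominal row and p′ a permitted row with p′(X) < ε. The lower bounds max(p(x)−ε, 0) sum to at most 1−ε. So mass ε−p′(X) can be removed from the entries outside X and added to one entry in X, which remains at most ε. The new row is permitted, and no path avoiding X becomes more likely.

Under this restriction, truncation at time N changes the value by at most $(1-\varepsilon)^N$. The truncated value is a supremum of an infimum of a polynomial in finitely many real variables, over semialgebraic sets. It can be approximated using Tarski's decision procedure.

For the second statement, note that R is nonincreasing. Let ε < ε′ ≤ 1, and suppose the largest trap X for ε is nonempty. Mix every row, with weight ε′−ε, with a point mass in X. Since q₀ ∉ T, this shows

$$R(\varepsilon')\le\big(1-(\varepsilon'-\varepsilon)\big)R(\varepsilon).$$

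Hence R takes the value d at most once. Given two distinct rational points, we approximate R at both until one value is separated from d. Repeated trisection of [0,1] then approximates the robustness level. ∎

### A.3 Proof of Lemma 1

We use induction on the construction of e. The empty word handles the identity, and γ = η works for a letter. For a product, concatenate words with error δ/2 and multiply the constants.

Let e be idempotent, with constant γ. Repeat a word for e with error δ′ exactly m ≥ 2 times. Suppose no repetition makes an error. Then the play is in ye after each repetition, and it never leaves a class that it has entered. Each repetition enters a class with probability at least γ. The probability of ending outside ye♯ is therefore at most mδ′ + (1−γ)ᵐ.

Now let y′ ∈ ye♯. The first repetition reaches y′ with probability at least γ. The middle repetitions stay in its class with probability at least 1−mδ′. The last one returns to y′ with probability at least γ. Choosing m large and then δ′ small proves the statement for e♯, with constant γ²/2. ∎

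### A.4 Proof of Lemma 2

The first requirement of Definition 1 is checked directly. For the second, add an initial move to an arbitrary element of Y, on which agent i observes mᵢ. Add also a helper who observes everything. The resulting system is hierarchical.

In each round, the helper names a state and a *claim*, which is either ⊥ or an even priority. We impose the following ω-regular condition:

- The named state is a successor under the current joint action.
- Once the claim is some c ≠ ⊥, it stays c, and all priorities from then on are at least c.
- If the play eventually always moves to the named state, then the claim becomes some c ≠ ⊥, and priority c occurs infinitely often.

By Fact 1, it suffices to show that a finite-memory profile enforces this condition on all plays exactly when Y is winning.

Suppose Y is winning, and let the helper track the product with the winning profile. Outside the BSCCs, it claims ⊥ and points along a shortest path to a BSCC. Inside a BSCC, it claims the least priority and points along a shortest nonempty path to that priority. The condition holds on every play.

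Conversely, suppose a finite-memory profile enforces the condition. Take a reachable BSCC of the product, including the helper's memory. Following the named states stays in this BSCC. Hence its claim is a constant even number, equal to its least priority. So the uniformly random play wins almost surely. The helper does not affect the states, so Y is winning. ∎

### A.5 Proof of Lemma 3

All histories below are consistent with σ.

**Fronts and passages.** A *front* is a nonempty set F of histories of equal length, together with an encoding ι and a number c ≥ 0. The *height* of h ∈ F is

$$u(h)=v(h)+\kappa c.$$

A front has at most z elements. Each nonempty subset is a front, with the same c and the restricted encoding.

A *passage* from (F,ι,c) to (F′,ι′,c′) is a relation M ⊆ F × F′ that is onto and for which some e ∈ 𝓜 satisfies

$$\iota(h)\,e=\iota'(hM)\qquad\text{for all }h\in F.$$

Its *cost* is c′−c. Passages are total. They compose, and their costs add.

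**Thresholds.** An element is *above* a threshold θ if its height exceeds θ, and *below* it otherwise. A relation *respects* θ if related elements are on the same side. It *climbs* θ if some pair goes from below to above and no pair goes from above to below.

A finite list Θ of thresholds cuts the real line into *cells* of the form (α,β], together with two unbounded cells. The elements of a front in one occupied cell form a *band*. We use two notions:

- A passage is *Θ-neutral* if it respects all thresholds of Θ and does not decrease the least height in any band. Such a passage preserves the set of occupied cells.
- A relation is *Θ-admissible* if it respects all thresholds of Θ, or climbs the first threshold in the list that it does not respect.

Both properties pass from a list to its prefixes. Neutral passages compose. We also have:

> (∗) A product of total, onto, Θ-admissible relations is Θ-admissible. It respects all of Θ only if every factor does.

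Indeed, let θ be the first threshold that some factor does not respect. Every factor respects the earlier thresholds, and either respects or climbs θ. A pair crossing θ extends backwards through elements below θ, and forwards through elements above θ. So the product climbs θ.

**Steps.** Let F be a front of length less than N, and put

$$t(F)=\max_{h\in F}\ \max_x\ \big(v(hx)-v(h)\big).$$

By (1), t(F) ∈ [0,1]. A *step* from F has two parts.

First, we *advance*. We replace F by the set of all its extensions hx and add t(F) to c. By (1), u(hx) ≥ u(h) for every extension. The relation from h to its extensions is thus admissible for every list.

Second, we *fold*. Order the histories by v, breaking ties by a fixed total order. Let ∼₀ be equality, and let ∼ₖ₊₁ relate all histories. The *type* of a ∼ᵢ-class records the last states of its elements in increasing order, together with the relations ∼ⱼ, for j < i, on their positions.

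Suppose that, for some 0 ≤ i ≤ k, two distinct ∼ᵢ-classes A and A′ have the same type and lie in one ∼ᵢ₊₁-class. Folding A onto A′ deletes A, maps it to A′ by the order-preserving bijection, and fixes all other histories.

This map preserves last states. It also maps ∼ⱼ-equivalent histories to ∼ⱼ-equivalent histories, for every j. For j ≤ i, this holds because the types agree and no ∼ⱼ-class meets both A and its complement. For j > i, it holds because every history is ∼ⱼ-equivalent to its image. This is where hierarchy is used.

We fold until no fold applies. Let F′ be the remaining set and π the composite map. The step is the relation {(h, π(hx))}.

**Claim 1.** *Every step is a passage of cost t(F). A step that respects all of Θ is Θ-neutral. For every Θ there is a Θ-admissible step, which respects all of Θ only if its advance does.*

*Proof.* There are at most $s(ns^k)^s$ types of classes with at most s elements. Since no fold applies to F′, induction on i shows that each ∼ᵢ-class of F′ has at most sᵢ elements. In particular, |F′| ≤ b.

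Number the ∼ᵢ-classes of F′ by elements of [b]. The resulting map ι′ is injective. Otherwise, two ∼₁-equivalent histories would share their last state, and a fold with i = 0 would apply.

Define a letter as follows. Let actᵢ(m) be the action of σᵢ on the class of F numbered m. Let updᵢ(m,o) be the number of the ∼ᵢ-class of π(hx), for any h in class m and any extension with oᵢ(x) = o. This is well defined because π preserves ∼ᵢ. Unused entries are arbitrary. This letter witnesses that the step is a passage.

Each element of F′ is fixed by π. It is therefore related to its own prefix in F, whose height is no larger. This proves the second assertion.

For the third, consider two classes that can be folded. For each class, list the number of its elements above each threshold of Θ. Fold the class with the lexicographically smaller list onto the other, breaking ties arbitrarily.

The elements above a threshold form a final segment of each class. Hence the fold respects a threshold if the two counts agree, and climbs it if the count in the receiving class is larger. So the fold is Θ-admissible, and (∗) concludes the proof. ∎

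**Repeated crossings.** Fix a list Θ and a further threshold θ. An element is *low* if it is below θ and lies in the Θ-cell containing θ. A passage is *draining* if it is Θ-neutral and climbs θ.

The *rank* of a draining passage is the least number of rectangles A × B whose union is its low-to-low part. The rank is at most z. In a draining passage, every predecessor of a low element is low. Hence a product of draining passages is draining, and its rank is at most that of each factor. Rank zero means that the final front has no low element.

Put $P=(z+2)^z$.

**Claim 2.** *Let r ≥ 1. Given P consecutive draining passages of rank at most r, starting at F, there is a draining passage of rank at most r−1 from F to a subset of one of their final fronts.*

*Proof.* For each of the P+1 fronts, color the elements of Z. An element is marked absent, or is colored by the cell of the list (Θ,θ) containing the history that it encodes. At most z+1 cells are ever occupied. So two of the fronts, F₁ before F₂, have the same coloring.

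Identify both fronts with their common image Y ⊆ Z. Let M be the passage from F to F₁, and let E be the passage from F₁ to F₂.

The set Y is closed under an element e ∈ 𝓜 witnessing E. Take an idempotent power of e, and let I be its restriction to Y. Then I is total and onto, respects Θ, climbs θ, and has rank at most r. Moreover, I♯ is the restriction to Y of an element of 𝓜. Each class of I is either entirely low or contains no low element.

We show that I has fewer than r low classes. Write its low-to-low part as a union of at most r nonempty rectangles Aⱼ × Bⱼ. Since I is onto, the sets Bⱼ cover the low elements. Each low class is a row of I, so it is a union of some of the Bⱼ.

Suppose there were at least r low classes. Being disjoint, they would use all the Bⱼ. Every low element would then lie in a low class, and its row would be that class. This contradicts the fact that I climbs θ.

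The rows of I♯ are unions of classes, so I♯ has rank at most r−1. It still climbs θ, because an element above θ leads to a class above θ.

Let F₃ ⊆ F₂ consist of the recurrent elements. Then MI♯ is a passage from F to F₃. It respects Θ, climbs θ, and has rank at most r−1. Passing from F₂ to a subset cannot lower the least height of a band, so it is Θ-neutral. ∎

**The cost bound.** A front of length less than N is *Θ-critical* if it has a Θ-admissible step that is not Θ-neutral.

**Claim 3.** *For 1 ≤ ℓ ≤ z+1 there is a constant $K_\ell$, computable from z, with the following property. Let F have at least ℓ bands for Θ. Suppose that, for each height u in F, the interval [u, u+Δ] contains a threshold of Θ. Then there is a Θ-neutral passage of cost at most $K_\ell\Delta$ from F to a front that has length N or is Θ-critical.*

*Proof.* We use downward induction on ℓ. The case ℓ = z+1 is vacuous, with $K_{z+1}=0$.

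We build the passage in *cycles*. Between any two operations, we stop if the current front has length N or is Θ-critical. Whenever we continue, every step admissible for a list beginning with Θ is therefore Θ-neutral.

At the start of a cycle, let μⱼ be the least height in band j. Let D be the largest difference between two heights in one band. The minima never decrease, and heights stay in their cells. So D ≤ Δ, and each μⱼ rises by at most Δ over the whole construction.

*Jumps.* Let t be the cost of a step from the current front, attained at a history h in band j. Put φ = u(h) + t/2. A *jump* is the step that Claim 1 gives for the list (Θ,φ).

If t > 0, its advance climbs φ. The jump is Θ-neutral, so it climbs φ as well. Both crossings take place in the cell containing φ, which is the cell of band j. After the jump, band j therefore contains a height of at least μⱼ + t/2. This also holds when t = 0.

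*A cycle with D = 0* consists of one jump.

*A cycle with D > 0* uses further thresholds. For each band j, append the *ceiling* μⱼ + 2D to Θ, provided that it lies in the cell of that band. Call the resulting list Θ°. Choose a band j₀ of width D, and put

$$\theta=\mu_{j_0}+D/2,\qquad \Theta'=(\Theta^\circ,\theta).$$

The words "low" and "draining" now refer to Θ° and θ. The cycle ends as soon as no low element remains.

Initially, band j₀ has elements on both sides of θ. Draining passages keep its upper part nonempty. So, while low elements remain, the front has at least ℓ+1 bands for Θ′. Also, each height is at most 2D below a threshold of Θ′, namely its ceiling or the upper end of its Θ-cell.

An *attempt* begins by applying the induction hypothesis to Θ′, at cost at most $2DK_{\ell+1}$. Unless we stop, the resulting front is Θ′-critical. Let t be the cost of a step from it.

If t > 4D, we make a jump and end the cycle. Otherwise, we take a Θ′-admissible step that is not Θ′-neutral. This step is Θ-neutral, and there are two cases:

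- The step fails to respect some ceiling. It then climbs a ceiling, so some band j contains a height above μⱼ + 2D. We end the cycle.
- The step respects all ceilings. It then climbs θ, and the whole attempt is a draining passage. Call it a *block of level z*.

We repeat attempts. Whenever P consecutive blocks of level r ≥ 1 have been produced, we replace them by the passage from Claim 2. We call this a block of level r−1 and continue from its final front.

A block of level r has rank at most r, so a block of level 0 leaves no low element. The cycle therefore ends after at most $P^z$ attempts. Apart from a final jump, its cost is at most LD, where

$$L=P^z\,(2K_{\ell+1}+4).$$

Every completed cycle increases the length of the front, so the construction stops.

*Accounting.* At the start of each cycle, define

$$\Phi=\sum_j\mu_j+D/4.$$

Let g be the increase of Φ over a completed cycle, and use primes for the new values. If band j ends with a height of at least μⱼ + ρ, then (μ′ⱼ − μⱼ) + D′ ≥ ρ. Since no minimum decreases, this gives

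$$g\ge(\rho-D)/4.\tag{2}$$

A cycle can end in three ways:

- **No low element remains.** The minimum of band j₀ rises by at least D/2, so g ≥ D/4. The cost is at most 4Lg.
- **A ceiling is climbed.** Inequality (2) with ρ = 2D gives g ≥ D/4. The cost is at most 4Lg.
- **A jump is made.** Here t ≥ 4D, including when D = 0. Inequality (2) with ρ = t/2 gives g ≥ t/16. The cost is at most LD + t ≤ (4L+16)g.

The total increase of Φ is at most (z+1)Δ. An unfinished last cycle costs at most LΔ. We can therefore take

$$K_\ell=(4L+16)(z+1)+L.\qquad∎$$

**End of the proof of Lemma 3.** Put K = K₁. Apply Claim 3 to the front {q₀}, encoded by y₀, with c = 0, Θ = (2) and Δ = 2. We obtain a neutral passage of cost c ≤ 2K to a front F.

A further step would cost at most 1. All heights before and after it would be at most 1 + κ(2K+1) ≤ 2, so it would respect the threshold 2. Hence F is not critical, and it has length N.

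By neutrality, v(h) + κc ≥ v(q₀) for every h ∈ F. The element e ∈ 𝓜 witnessing the passage satisfies y₀e = ι(F). ∎

### A.6 Proof of Theorem 3

**Part 1.** Total preorders are covered by Theorem 2. For the converse, we use the following known result: for two agents with arbitrary observations, it is undecidable whether some deterministic perfect-recall profile avoids a given set of states on all plays [7].

Given such a system, make its unsafe states absorbing. Add a fresh absorbing target to every successor set of every safe state.

If some profile is safe on all plays, it reaches the target almost surely under every η-environment. Then V(η) = 1 by Proposition 1. Otherwise, the argument with König's lemma in A.1, which does not use hierarchy, shows that V(η) tends to 0 with η.

Now let i and j be incomparable in the preorder, and assign them the two roles. Give every other agent a single action. Let each agent see the first role's observation exactly if it is above or equal to i, and the second role's observation exactly if it is above or equal to j. These observations obey the preorder, and agents i and j see only their own roles' observations.

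**Part 2.** It is undecidable whether a probabilistic automaton with rational probabilities accepts some word with probability above 2/3, even given that otherwise it accepts every word with probability at most 1/3 [13]. We simulate its coins by a sum of two choices, as in [4].

Write its transitions as f(q,a,j), with j uniform in ℤ/rℤ for a common denominator r. The system has hidden states (q,j), and an initial move chooses the first j. The action (a,j′) leads from (q,j) to any state whose first component is f(q,a,j+j′). A stop action leads to the target if q is accepting, and to a losing sink otherwise.

Suppose some word is accepted with probability above 2/3. The agent plays it with fresh uniform values j′ and then stops. The sums j+j′ are independent and uniform under every environment, so the agent wins with probability above 2/3.

In the other case, let the environment choose each j uniformly. Conditional on the blind agent's entire action sequence, the sums are again independent and uniform. The agent wins with probability at most 1/3. The threshold 1/2 separates the two cases. ∎
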